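# How one value of the growth function controls the later ones

Claude

*Autonomous unpublished manuscript*

## Preliminary

Let $X$ be a set and $S$ a nonempty system of its subsets. For a finite $Y\subseteq X$, let $\Delta^S(Y)$ be the number of different traces $A\cap Y$, $A\in S$. All logarithms are binary. For real $l\ge0$ put

$$m^S(l)=\max_{|Y|\le l}\Delta^S(Y),\qquad G^S(l)=\log m^S(l).$$

For an independent sample of length $l$, the entropy per element $E\log\Delta^S/l$ has a limit $c$. Chervonenkis [1] proved that when $c>0$, the sample points in some set of probability $c$ are almost surely shattered. For the worst sample, the limit of $G^S(l)/l$ is always 0 or 1 [2,3,4], so intermediate values are seen only at finite lengths. This leads to a finite question: if the entropy at length $k$ is known, how large can it be at length $n$? Define

$$G(n,k,a)=\max\{G^S(n):\ G^S(k)\le a\}.$$

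If $a\ge k$, the condition is empty. If $2^a<k+1$, then $G^S(n)=G^S(k)$ for all $n\ge k$ [5]. The nontrivial range is therefore

$$n\ge k,\qquad \log(k+1)\le a<k,\tag{1}$$

with $n,k$ integers and $a$ real. Here the VC dimension is at most $a$, and [2,3,4] give

$$G(n,k,a)\le a\log(en/a).\tag{2}$$

Finding $G(n,k,a)$ is known as the trace problem, or the defect Sauer problem [6,8]. Bukh and Goaoc [9] studied fixed $k$ with $n\to\infty$. Alon, Moshkovitz and Solomon [10] treated $n^r$ sets and $k=\alpha n$, with $r$ and $1/\alpha$ at most $n^{o(1)}$. They found the guaranteed number of traces to be $n^{\mu(1-o(1))}$, where

$$\mu=\frac{r+1-\log(1+\alpha)}{2-\log(1+\alpha)}.$$

They left open the estimate for the whole range of parameters.

We determine $G(n,k,a)$ up to an absolute constant factor throughout (1), and asymptotically in three regimes. Between the regime of [10] and the regime where (2) is sharp, the entropy can grow as the square of the logarithm of the length, and no faster.

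## Main Assertions

Put

$$u=\log(2n/a),\qquad v=\log(2k/a),\qquad b=a+1-\log k.$$

In the range (1) we have $u\ge v>1$ and $1<b\le a$.

**Assertion 1.** *There is an absolute constant $C$ such that throughout (1)*

$$\Phi/C\le G(n,k,a)\le C\Phi,\qquad \Phi=\min\{au^2/v^2,\ bu\}.\tag{3}$$

Within (1), multiplying $a$ by $K\ge1$ multiplies $\Phi$ by at least $K/(1+\log K)$. So (3) also gives the guaranteed number of traces for any number of sets, up to a constant factor in the exponent.

The main upper bound is explicit.

**Assertion 2.** *Let $0<a<k/2$, $n\ge k$ and $G^S(k)\le a$. Then*

$$G^S(n)\le(\rho^2+\rho)\,a,\qquad \rho=\frac{\log(n/a-1)}{\log(k/a-1)}.$$

**Assertion 3.** *Let $n,k,a$ vary in the range (1) so that $a/\log k\to\infty$, and write $G=G(n,k,a)$.*

*(A) If $v\to\infty$ and $u/v\to1$, then $G=(2-\log(1+k/n)+o(1))\,a$.*

*(B) If $u/v^2\to0$, then $G\ge(1-o(1))\,au^2/v^2$. If also $u/v\to\infty$, then $G\sim au^2/v^2$.*

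*(C) If $u/v^2\to\infty$, then $G\sim au$.*

For example, any $m$ sets on $n$ points with $\log m=n^{o(1)}$ have at least $m^{1/6-o(1)}$ traces on some $\lfloor\sqrt n\rfloor$ points. When such an $m$ is superpolynomial in $n$, more than $m^{1/4+o(1)}$ cannot be guaranteed.

Part (A) extends the leading exponent of [10] to all superpolynomial, subexponential sizes. Part (C) covers a fixed entropy per element $c\in(0,1)$ at length $k$. As $k\to\infty$ and $n/k\to\infty$, the largest entropy at length $n$ is then $(1+o(1))\,ck\log(n/k)$.

At comparable lengths we can describe all limiting shapes.

**Assertion 4.** *Let $l_i\to\infty$, $a_i/\log l_i\to\infty$ and $a_i/l_i\to0$. A function $g:(0,\infty)\to(0,\infty)$ is the pointwise limit of $G^{S_i}(sl_i)/a_i$ for some systems $S_i$ if and only if it is nondecreasing and*

$$g(t)-g(s)\le g(0+)\log\frac{2t}{t+s}\qquad(0<s<t).\tag{4}$$

We do not find the exact constant when $u/v$ tends to a finite limit greater than 1, when $u$ is of order $v^2$, or when $a=O(\log k)$. In particular, for $k=\alpha n$ and $a=ck$ with $\alpha,c$ fixed, our bounds are asymptotically sharp only as $c\to0$. In the parts of the range $a=O(\log k)$ that they cover, [9,10] are more precise than (3).

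## Some additional definitions

A system is *hereditary* if it contains all subsets of its members. Then $\Delta^S(Y)$ is the number of members contained in $Y$.

We use the following result of Frankl [6] and Alon [7]. For every system on a finite set, there is a hereditary system on that set with the same number of members and with no more traces on any subset.

Restrict $S$ to a set attaining $m^S(n)$, add unused points if necessary, and apply this result. In all upper bounds we may then assume that $S$ is hereditary, $|X|=n$ and $G^S(n)=\log|S|$. If $G^S(k)\le a<k$, every member has at most $a$ points.

Let $H$ denote Shannon entropy. For a random object $B$ with finitely many values and positive weights $W$, Jensen's inequality gives

$$H(B)+E\log W(B)\le\log\sum_B W(B).\tag{5}$$

The *power* $F^N$ of a system $F$ lives on $N$ disjoint copies of its ground set. Its members are the unions of one member from each copy, so $|F^N|=|F|^N$. If $G^F\le\phi$ for a concave nondecreasing function $\phi$ on $[0,\infty)$, then

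$$G^{F^N}(s)\le N\phi(s/N).\tag{6}$$

## Restriction process

As in [1], we fix the membership of one point at a time and add up conditional entropies. The next point is chosen by an extremal rule, a device that goes back to Kleitman and Winston [11].

Let $S$ be hereditary on $n$ points, with $G^S(k)\le a<k$. Choose $A\in S$ uniformly at random. Start with $T_n=X$, and for $y=n,n-1,\dots,1$ do the following.

- Take the point $x_y\in T_y$ least likely to belong to $A$, given the previous answers. Break ties by a fixed order, and call this conditional probability $p_y$.
- Record the answer $\xi_y=1$ if $x_y\in A$, and $\xi_y=0$ otherwise.
- Put $T_{y-1}=T_y\setminus\{x_y\}$.

Since $|T_y|=y$ and $|A|\le a$, we have $p_y\le a/y$. Let $h_y$ be the entropy of $\xi_y$ given the previous answers, and let $\pi_y=Ep_y$. The binary entropy of $p$ is at least $p\log(1/p)$. Hence

$$\sum_{y=1}^n h_y=\log|S|,\qquad h_y\ge\pi_y\log(y/a).\tag{7}$$

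Suppose now that $a<k/2$. For $y\ge k$ put

$$V=\log(k/a-1),\qquad \rho(y)=\log(y/a-1)/V,$$

so that $\rho(k)=1$ and $\rho(n)=\rho$. Lemma 2 below shows that for every real $t\in[1,\rho]$,

$$\sum_{y>k:\ t-1<\rho(y)\le t}\frac{1+\rho(y)-t}{\rho(y)}\,h_y\le a.\tag{8}$$

We first derive Assertion 2 from (8). Multiply (8) by $2t$ and integrate over $[1,\rho]$. Then add $\rho$ times the case $t=\rho$. The right side becomes $(\rho^2+\rho-1)a$.

For $y>k$ put $s=\min\{1,\rho-\rho(y)\}$. Every contributing $t$ is at least $\rho(y)$, so the coefficient of $h_y$ is at least

$$\int_0^s2(1-\sigma)\,d\sigma+(1-s)=1+s(1-s)\ge1.$$

Thus $\sum_{y>k}h_y\le(\rho^2+\rho-1)a$. Given the first $n-k$ answers, the rest are determined by $A\cap T_k$, which has at most $2^a$ values. So $\sum_{y\le k}h_y\le a$, and Assertion 2 follows.

## The proof

In Lemmas 1, 2 and 4, $S$ is as in the restriction process. For $w\ge k$ put $\lambda_w=(k-a)/(w-a)$.

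**Lemma 1.** *If $T\subseteq X$ and $|T|=w\ge k$, then*

$$\sum_{B\in S,\ B\subseteq T}\lambda_w^{|B|}\le2^a.$$

A member $B\subseteq T$ has $j\le a$ points. A uniformly random $k$-subset of $T$ contains it with probability

$$\prod_{i<j}\frac{k-i}{w-i}\ge\lambda_w^j.$$

Every $k$-subset contains at most $2^a$ members, and we take expectations. ∎

**Lemma 2.** *If $a<k/2$, then (8) holds.*

Let $w\le n$ be the largest integer with $\rho(w)\le t$. The indices in (8) form an interval $I$ ending at $w$, unless there are none. Put

$$B=\{x_y:\ y\in I,\ \xi_y=1\}.$$

Condition on the answers preceding step $w$. They determine $T_w$, and $B$ is a member of $S$ contained in $T_w$. Moreover, $B$ determines all the answers indexed by $I$: the earlier answers identify the next point, and we check whether it lies in $B$. Conversely, these answers determine $B$. Hence the conditional entropy of $B$ is $\sum_{y\in I}h_y$.

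Apply (5) and Lemma 1 conditionally, and average. This gives

$$\sum_{y\in I}\bigl(h_y-\pi_y\log(1/\lambda_w)\bigr)\le a.$$

Now $\log(1/\lambda_w)=V(\rho(w)-1)\le V(t-1)$, and (7) gives $\pi_y\le h_y/(V\rho(y))$. Substitution yields (8). ∎

For the constant in (A), we must also count the sets left inside the unexamined points. Inequalities of the next kind are used in [8,10].

**Lemma 3.** *Let $L$ be a finite hereditary system, $0<\lambda\le1$ and $\tau=\log(1+\lambda)$. Then $\sum_{B\in L}\lambda^{|B|}\ge|L|^\tau$.*

Use induction on the number of points, the case of no points being trivial. Suppose that $N_0$ members avoid a given point and $N_1$ contain it. By heredity $N_1\le N_0$, and by induction the sum is at least $N_0^\tau+\lambda N_1^\tau$.

The function $z\mapsto(z+N_1)^\tau-z^\tau$ is nonincreasing and equals $\lambda N_1^\tau$ at $z=N_1$. So $N_0^\tau+\lambda N_1^\tau\ge(N_0+N_1)^\tau$. ∎

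**Lemma 4.** *Let $k_0$ be an integer with $0<a<k_0\le k$, and put $\lambda=\lambda_n$. Then*

$$\left(1-\frac{\log(1/\lambda)}{\log(k_0/a)}\right)G^S(n)\le a+\bigl(1-\log(1+\lambda)\bigr)G^S(k_0).$$

Stop the process at $T_{k_0}$ and put $B=A\setminus T_{k_0}$. This set determines all the answers so far, and hence $T_{k_0}$. Given $B$, the set $A\cap T_{k_0}$ is uniform on the hereditary system

$$L(B)=\{Y\subseteq T_{k_0}:\ B\cup Y\in S\}.$$

Put $\beta=E\log|L(B)|$. Then $\beta\le G^S(k_0)$ and $H(B)=G^S(n)-\beta$.

The values of $B$ partition $S$. With $\tau=\log(1+\lambda)$, Lemmas 1 and 3 therefore give

$$\sum_B\lambda^{|B|}|L(B)|^\tau\le2^a.$$

By (5),

$$H(B)-E|B|\log(1/\lambda)+\tau\beta\le a.$$

By (7), $E|B|\le H(B)/\log(k_0/a)$. Substituting $H(B)=G^S(n)-\beta$ gives the claim. ∎

We now turn to constructions. The first is the union of random cubes used in [10].

**Lemma 5.** *For integers $1\le d\le n$ and $1\le\ell\le2^d$, there is a system $F$ on $n$ points such that*

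$$G^F(s)\le\max\{d,\ \log\ell+d\log(1+s/n)\}+\log(3n)\qquad(0\le s\le n),$$

$$G^F(n)\ge d+\log\ell-\log(3n)-2d^2/n.$$

Choose independent uniform $d$-sets $Q_1,\dots,Q_\ell$, and let $F$ consist of all their subsets. For a fixed $Y$, the variables $Z_i=2^{|Q_i\cap Y|-d}$ lie in $[0,1]$. Counting the subsets of $Q_i$ that fall in $Y$ gives

$$EZ_i\le2^{-d}(1+|Y|/n)^d.$$

Since $Ee^{Z_i}\le e^{2EZ_i}$, the event $\sum Z_i>2\sum EZ_i+n$ has probability at most $e^{-n}$. There are $2^n$ sets $Y$, so for some outcome all of them satisfy

$$\sum_i2^{|Q_i\cap Y|}\le2\ell(1+|Y|/n)^d+n2^d.$$

This gives the first bound.

Let $\mu(B)$ be the number of indices $i$ with $B\subseteq Q_i$. Then $\sum_B\mu(B)=\ell2^d$. Taking $Y=Q_1,\dots,Q_\ell$ above gives

$$\sum_B\mu(B)^2\le3n\ell2^d(1+d/n)^d.$$

By Cauchy–Schwarz, $|F|\ge\ell2^d/\bigl(3n(1+d/n)^d\bigr)$, which gives the second bound. ∎

The quadratic growth comes from cliques of a random graph. We count them by the method of [11].

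**Lemma 6.** *Let $F$ be hereditary on $\nu\ge2$ points, with members of size at most $j$, where $j\ge1$. Let $q\ge2$ and $0<\varepsilon\le1/2$. Put*

$$q'=(1-\varepsilon)q,\qquad D=\varepsilon^{-1}\max\{j,\ (2\log\nu)/q\}.$$

*There is a hereditary $F'\subseteq F$ with the following properties.*

*(a) $\log|F'|\ge\log|F|-qj^2/2-1$.*

*(b) $m^{F'}(s)\le1+s2^{2D+1}$ for $s\le2^{q'}$.*

*(c) For all $s\ge0$, with $z=\log((4D+2)(s+1))$,*

$$G^{F'}(s)\le\phi(s):=\frac{z^2}{2q'}+z+G^F(4D+1).$$

*The function $\phi$ is concave and increasing.*

Join each pair of points independently with probability $p=2^{-q}$. Put $p'=2^{-q'}\le1/2$ and $\theta=p'/p=2^{\varepsilon q}$. Call the graph *good* if, for every $s$, every $s$-set $Y$ spans

$$e(Y)\le p'\binom s2+Ds$$

edges. This is automatic for $s\le2D$.

Since $\theta-1\le\theta\ln\theta$, we have $E\theta^{e(Y)}\le\theta^{p'\binom s2}$. So a given $s$-set fails the condition with probability at most $2^{-\varepsilon qDs}$. There are at most $\nu^s\le2^{\varepsilon qDs/2}$ such sets. The graph therefore fails to be good with probability at most

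$$\sum_{s>2D}2^{-\varepsilon qDs/2}\le2^{1-\varepsilon qD^2}\le2^{-qj^2/2-1}.$$

The last step uses $\varepsilon qD^2\ge2qj^2$ and $qj^2\ge2$.

Each member of $F$ is a clique with probability at least $2^{-qj^2/2}$. Hence, in some good graph, the members of $F$ that are cliques form a system $F'$ satisfying (a).

Order any set of at most $s$ points by repeatedly removing a vertex of least degree. Each vertex then has at most $p's+2D$ later neighbours. A nonempty member of $F'$ in this set consists of its first vertex and a member of $F'$ among that vertex's later neighbours. Therefore

$$m^{F'}(s)\le1+s\,m^{F'}(p's+2D).$$

One application gives (b).

For (c), iterate with $s_0=s$ and $s_{i+1}=p's_i+2D$, so that $s_i\le(p')^is+4D$. Stop at the first $i$ with $(p')^is\le1$. The remaining factor is at most $m^F(4D+1)$. At each earlier step,

$$\log(1+s_i)\le z-iq'.$$

The positive terms of this progression sum to at most $z+z^2/(2q')$. Finally, $\phi$ is concave because $\log^2x$ is concave for $x\ge e$. ∎

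The constant in (C) also needs a random complex of the kind used in [9].

**Lemma 7.** *Fix an integer $r\ge2$ and $\eta>0$. For all large $\nu$, there is a hereditary system $F_0$ on $\nu$ points, with members of size at most $r$, such that $|F_0|\ge\nu^{r-1}$ and*

$$G^{F_0}(s)\le r+3+\log(s+1)+\eta s\qquad(s\ge0).$$

Choose $s_0$ such that $r\log(s+1)\le\eta s$ for $s\ge s_0$. For these $s$, the bound follows from the size of the members alone.

Mark each set of size between 2 and $r$ independently with probability $\nu^{-1/2^{r+1}}$. Let $F_0$ consist of the sets of size at most $r$ all of whose subsets of size at least 2 are marked. A given $r$-set belongs to $F_0$ with probability at least $\nu^{-1/2}$.

The probability that some $s$-set with $1\le s\le s_0$ contains at least $2^{r+2}s$ marked sets is at most

$$\sum_{s=1}^{s_0}\nu^s\,2^{2^s}\,\nu^{-2s}=O(1/\nu).$$

So some marking avoids this event and gives at least $\binom\nu r(\nu^{-1/2}-O(1/\nu))\ge\nu^{r-1}$ members. For $s\le s_0$, an $s$-set then contains at most $1+s+2^{r+2}s\le2^{r+3}(s+1)$ members. ∎

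It remains to combine the lemmas.

**Upper bound in Assertion 1.** By (2), $G\le2au$. If $v<4$, this is at most $32au^2/v^2$. If $v\ge4$, then $\rho\le2u/v$, and Assertion 2 gives $G\le8au^2/v^2$.

Next we bound $G$ by a multiple of $bu$. If $a\ge2\log k$, then $b\ge a/2$ and $G\le4bu$.

Suppose that $a<2\log k$. Take $S$ hereditary and put $j=\lceil2b\rceil+2\le5b$. If $j\le k$, there cannot be $\lfloor k/j\rfloor$ disjoint members of size $j$, since their union would contain at least

$$1+\frac{k}{2j}(2^j-1)>k2^{b-1}=2^a$$

members. If $j>k$, there are no members of size $j$. In either case, a maximal disjoint collection of members of size $j$ covers a set $U$ of at most $k$ points.

By heredity, every member has fewer than $j$ points outside $U$. Thus $|S|\le2^a(n+1)^j$, and $G\le6b\log(2n)$. Finally,

$$v>a/2+1-\log a\ge\tfrac13\log a,$$

so $\log(2n)=u+\log a\le4u$. Hence $G\le24bu$.

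**Lower bound in Assertion 1.** For $1\le j\le\frac14\log\nu$, apply Lemma 6 to all sets of size at most $j$ on $\nu$ points, with $\varepsilon=1/2$ and $q=(\log\nu)/(2j)$. Call the result $F(\nu,j)$. Using $\binom\nu j\ge(\nu/j)^j$, we get

$$D=8j,\qquad q'=\frac{\log\nu}{4j},\qquad \log|F(\nu,j)|\ge\tfrac14j\log\nu.$$

Let $K\ge64$ be a sufficiently large absolute constant.

*Case $a\ge Kv$.* Put

$$N=\lfloor a/(Kv)\rfloor,\qquad \nu=\lfloor n/N\rfloor,\qquad j=\lceil\tfrac14\min\{v,u/v\}\rceil.$$

Then $\log\nu\ge u+4\ge4j$. Also $q'\ge v/5$, $D\le10v$ and $k/N\le Kv2^v$. At $s=k/N$ we therefore have $z\le v\log(672K)$. For large $K$,

$$\phi(k/N)\le\bigl(\tfrac52\log^2(672K)+\log(672K)+41\bigr)v\le Kv.$$

By (6), the system $F(\nu,j)^N$ has entropy at most $a$ at length $k$. Its entropy at length $n$ is at least

$$\tfrac14Nju\ge\frac{\min\{au,\ au^2/v^2\}}{32K}\ge\frac{\Phi}{32K}.$$

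*Case $a<Kv$.* Put $R=\Phi/u$, $K_1=2+\log K$ and $K_2=8KK_1$. We have $\log k\le K_1v$ and $u\le2\log n$. So $j=\lfloor R/K_2\rfloor$ satisfies

$$j\le\frac{\log n}{4\log k},\qquad 19j\le b.$$

If $j=0$, take the empty set and all $n$ singletons. This system has $k+1\le2^a$ traces at length $k$, and $\log(n+1)\ge\Phi/(2K_2)$.

If $j\ge1$, take $F(n,j)$. Since $q'\ge\log k$, Lemma 6(b) bounds its traces at length $k$ by

$$1+k2^{16j+1}\le k2^{b-1}=2^a.$$

Its entropy at length $n$ is at least $\frac14j\log n\ge\Phi/(16K_2)$. ∎

**Assertion 3(A).** The upper bound is Lemma 4 with $k_0=k$, because $\lambda_n=k/n+o(1)$ and

$$\frac{\log(1/\lambda_n)}{\log(k/a)}=\frac{u-v+o(1)}{v-1}\to0.$$

For the lower bound, note that $\log n=o(a)$ and $a=o(n)$. Apply Lemma 5 with

$$d=\lfloor a-\log(3n)\rfloor,\qquad \ell=\lfloor2^{d(1-\log(1+k/n))}\rfloor.$$

The entropy at length $k$ is at most $a$. At length $n$ it is at least $(2-\log(1+k/n)-o(1))a$. ∎

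**Assertion 3(B).** Here $v\to\infty$, so $\rho\sim u/v$. When $u/v\to\infty$, Assertion 2 gives the upper bound.

For the lower bound, fix $0<\varepsilon<1/4$. Apply Lemma 6 to all sets of size at most $j$ on $\nu$ points, where

$$q=\varepsilon v,\qquad j=\lfloor u/q\rfloor,\qquad \nu=\lceil2^u\rceil.$$

Then $D=O_\varepsilon(u/v)=o(v)$, and

$$\log|F'|\ge\frac{ju}{2}-j\log j-1\ge(1-\varepsil on-o(1))\frac{u^2}{2\varepsilon v}.$$

Take $N=\lfloor2\varepsilon(1-4\varepsilon)a/v\rfloor$. Eventually $N\nu\le n$, and $N\to\infty$. At $s=k/N$ we have $z\sim v$, so

$$N\phi(k/N)\le(1-4\varepsilon)\Bigl(\frac1{1-\varepsilon}+2\varepsilon+o(1)\Bigr)a\le a.$$

By (6), the system $(F')^N$ is admissible. Its entropy at length $n$ is at least

$$(1-4\varepsilon)(1-\varepsilon-o(1))\,au^2/v^2.$$

Let $\varepsilon\to0$. ∎

**Assertion 3(C).** The upper bound is (2), since $u\to\infty$. For the lower bound, fix $0<\delta<1/2$. Choose an integer $r>4/\delta$ large enough, and then $\eta$ small enough, that

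$$r+3+\log(17r/\delta+1)+17\eta r/\delta\le(1+\delta)r,\qquad 3+\log(34r^2/\delta)\le\delta r.$$

Take $F_0$ from Lemma 7 on $\lceil n/a\rceil$ points. Put $L=\lceil v\rceil$, $j=rL$ and $F=F_0^L$. This system has $\nu=L\lceil n/a\rceil$ points, and $\log\nu\sim u$.

Apply Lemma 6 with $\varepsilon=1/2$ and $q=\delta u/j$, which tends to infinity. Eventually $4D+2\le17j/\delta$. By (6) and the first condition on $r$,

$$G^F(4D+1)\le(1+\delta)j.$$

Put $N=\lfloor a/((1+3\delta)j)\rfloor$. Then $N\to\infty$, $N\nu\le n$, and eventually $k/N+1\le2j2^v$. At $s=k/N$, the second condition on $r$ gives

$$z\le v+\log(34j^2/\delta)\le\delta j.$$

Since $j^2=o(u)$, we also have $z^2/(2q')\le\delta j^3/u=o(j)$. Thus eventually $\phi(k/N)\le(1+3\delta)j$, and $(F')^N$ has entropy at most $a$ at length $k$.

By Lemma 6(a), eventually

$$\log|F'|\ge L(r-1)(u-1)-\delta ju/2-1\ge(1-\delta)ju.$$

Hence $G\ge\bigl(\frac{1-\delta}{1+3\delta}-o(1)\bigr)au$. Let $\delta\to0$. ∎

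**Assertion 4.** A limit $g$ is clearly nondecreasing. For $0<\sigma<s<t$, apply Lemma 4 with

$$k_0=\lfloor\sigma l_i\rfloor,\qquad k=\lfloor sl_i\rfloor,\qquad n=\lfloor tl_i\rfloor,\qquad a=G^{S_i}(k)=o(l_i).$$

In the limit this gives $g(t)\le g(s)+(1-\log(1+s/t))\,g(\sigma)$. Letting $\sigma\to0$ gives (4).

Conversely, let $g$ be positive and nondecreasing and satisfy (4). Put $\beta=g(0+)$. Then $g$ is continuous and $0<\beta\le g\le2\beta$. For fixed $t$, apply Lemma 5 with

$$n=\lfloor tl_i\rfloor,\qquad d=\lfloor\beta a_i\rfloor,\qquad \ell=\lfloor2^{d(g(t)/\beta-1)}\rfloor.$$

The error terms are $o(a_i)$. The normalized entropy at length $tl_i$ tends to $g(t)$. At length $sl_i$ with $s\le t$, it is at most

$$\max\Bigl\{\beta,\ g(t)-\beta\log\frac{2t}{t+s}\Bigr\}+o(1)\le g(s)+o(1).$$

For $s>t$ it is at most $g(t)\le g(s)$. These bounds are uniform in $s$.

Enumerate the positive rationals. Let $S_i$ be the union of the systems just built for the first $M_i$ rational values of $t$, where $M_i\to\infty$ sufficiently slowly. The growth function of a union lies between the maximum and the sum of the individual growth functions. So the required convergence holds at every rational $s$. By monotonicity and the continuity of $g$, it holds at every $s>0$. ∎

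## Literature

1. Chervonenkis, A.Ya. (1999), "Some properties of infinite VC-dimension systems", Technical Report CLRC-TR-01-04, Royal Holloway, University of London.
2. Vapnik, V.N. and Chervonenkis, A.Ya. (1971), "On the uniform convergence of relative frequencies of events to their probabilities", Theory Probab. Appl., Vol 16, pp. 264–280.
3. Sauer, N. (1972), "On the density of families of sets", J. Combin. Theory Ser. A, Vol 13, pp. 145–147.
4. Shelah, S. (1972), "A combinatorial problem; stability and order for models and theories in infinitary languages", Pacific J. Math., Vol 41, pp. 247–261.
5. Bondy, J.A. (1972), "Induced subsets", J. Combin. Theory Ser. B, Vol 12, pp. 201–202.
6. Frankl, P. (1983), "On the trace of finite sets", J. Combin. Theory Ser. A, Vol 34, pp. 41–45.
7. Alon, N. (1983), "On the density of sets of vectors", Discrete Math., Vol 46, pp. 199–202.
8. Bollobás, B. and Radcliffe, A.J. (1995), "Defect Sauer results", J. Combin. Theory Ser. A, Vol 72, pp. 189–208.
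9. Bukh, B. and Goaoc, X. (2019), "Shatter functions with polynomial growth rates", SIAM J. Discrete Math., Vol 33, pp. 784–794.
10. Alon, N., Moshkovitz, G. and Solomon, N. (2019), "Traces of hypergraphs", J. London Math. Soc., Vol 100, pp. 498–517.
11. Kleitman, D.J. and Winston, K.J. (1982), "On the number of graphs without 4-cycles", Discrete Math., Vol 41, pp. 167–172.
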